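# The Price of Fan-in for Winnowing with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent learns a single relevant feature among $n$ with $O(\log n)$ mistakes on a two-layer linear network whose hidden nodes each read one input. We ask how many more edges such a network can afford. We study mistake-driven gradient descent on the hinge loss, with a constant learning rate, on adversarial sequences from $[-1,1]^n$ with margin $1/2$.

If every hidden node reads at least $d$ inputs, then $\Omega(d)$ mistakes can be forced for every wiring, width and initialization and every learning rate $\eta\le1$. If every input is read by some node of fan-in at most $d$, then a suitable initialization and rate give $O(d^{3/2}\log n)$ mistakes. This upper bound is tight: when the hidden nodes read disjoint blocks of $d\le n^{1/6}$ inputs, every initialization and every rate allow $\Omega(d^{3/2}\log n)$ mistakes. With two relevant features, blocks of size two already raise the mistake bound from $O(\log n)$ to $n^{\Omega(1)}$, for every initialization and every $\eta\le1$.

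## 1. Introduction

Winnow learns sparse targets with a number of mistakes logarithmic in the number $n$ of features (Littlestone, 1988), while the Perceptron can be forced to make linearly many (Kivinen et al., 1997). Amid and Warmuth (2020) showed that gradient descent (GD) achieves Winnow's bound once each weight is replaced by a path of two edges. The resulting *spindly* network has $n$ hidden nodes of fan-in one. They also observed experimentally that the advantage disappears when the $n^2-n$ missing edges of the bottom layer are put back, even with initial weight zero.

These two networks are the ends of a large family. It is natural to hope that the logarithmic bound extends far into this family, since GD might learn to ignore the extra edges. We prove that it does not, and we quantify the loss in terms of the fan-in.

We use signed inputs, as in the Hadamard problem of Amid and Warmuth, together with their mistake-driven update and a constant learning rate $\eta$. The lower bounds below hold for every initialization.

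| Wiring | Relevant features | Mistakes | Learning rates |
|---|---|---|---|
| Each input has a node of fan-in $\le d$ (Theorem 1) | 1 | $O(d^{3/2}\log n)$ | tuned |
| All fan-ins $\ge d$, any width (Theorem 2) | 1 | $\Omega(d)$ | all $\eta\le1$ |
| One node per block of $d\le n^{1/6}$ inputs (Theorem 3) | 1 | $\Omega(d^{3/2}\log n)$ | all $\eta$ |
| One node per pair of inputs (Theorem 6) | 2 | $n^{\Omega(1)}$ | all $\eta\le 1$ |

Thus among networks whose hidden nodes all have fan-in $d$ and together read every input, GD with $\eta\le1$ can learn one feature with polylogarithmically many mistakes exactly when $d$ is polylogarithmic. No arrangement of the edges and no amount of width changes this.

The exponent $3/2$ may be unexpected, because a Perceptron that is told the right block needs only $O(d)$ mistakes. It is caused by the discretization. When $\eta$ exceeds a constant times $d^{-3/2}$, an adversary can permanently switch off the hidden node that holds the relevant feature, using only correctly labeled examples.

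**Previous work.** Linear lower bounds for additive and kernel algorithms are due to Kivinen et al. (1997) and Warmuth and Vishwanathan (2005). The closest work is that of Warmuth et al. (2021). They prove linear lower bounds for networks with a fully connected input layer and rotation invariant initialization, and, by a rank argument, for fully connected two-layer linear networks with any initialization. The rotation invariance method was extended to noisy targets by Warmuth et al. (2024) and Ghosh et al. (2026).

Both methods use the completeness of the input layer. Deleting a different edge at each hidden node destroys rotation invariance and lets a single update have full rank. Theorem 2 still gives $\Omega(n)$ mistakes for that network. We know of no earlier mistake lower bound in terms of fan-in for arbitrary wirings. Our examples are chosen adaptively, so our bounds do not replace these average-case results.

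A network with one hidden node per block and squared top weights was studied by J. Li et al. (2023) for group sparse recovery. They show that its gradient flow is not a mirror flow, using the theory of commuting parameterizations of Z. Li et al. (2022). Ghai et al. (2022) and Barakat et al. (2026) bound the regret of GD for reparameterizations that do correspond to mirror descent. The latter also construct one that does not and has linear regret. These papers do not give mistake bounds in terms of fan-in.

We use the balance between adjacent layers that gradient flow conserves (Arora et al., 2018; Du et al., 2018). Finite steps are known to break this conservation law (Kunin et al., 2021).

**Outline.** Section 2 defines the algorithm. Sections 3 and 4 give the upper and lower bounds for general wirings. Section 5 determines the mistake bound of block networks, and Section 6 treats two relevant features. Section 7 lists open problems.

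**Notation.** An unmarked norm is Euclidean, and $e_i$ is the $i$-th unit vector. For $S\subseteq[n]$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. A prime marks a value after an update. We set $\operatorname{sign}(0)=1$. The constants $c,C$ and those hidden by $O$, $\Omega$ and $\lesssim$ are absolute.

## 2. Gradient Descent on a Wired Network

A *wiring* is a list of sets $S_1,\dots,S_m\subseteq[n]$. Hidden node $h$ has fan-in $|S_h|$, a vector $W_h\in\mathbb R^n$ of incoming weights supported on $S_h$, and an outgoing weight $a_h$. The $W_h$ are the rows of a matrix $W$, and the network computes $w\cdot x$ with $w=W^\top a$. The *output* of node $h$ on $z$ is $a_hW_h\cdot z$. Its *mass* is $a_h^2+\|W_h\|^2$.

> **Algorithm 1** GD on a wired network
>
> **Parameters** initial weights $(a,W)$, learning rate $\eta>0$, threshold $\theta$
>
> **for** each trial **do**
>
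> Receive $x\in[-1,1]^n$. Predict $+1$ if $w\cdot x\ge\theta$, and $-1$ otherwise.
>
> Receive $y\in\{\pm1\}$. If the prediction was wrong, put $z=yx$ and update all nodes:
> $$a_h'=a_h+\eta\,W_h\cdot z,\qquad W_h'=W_h+\eta\,a_h z_{S_h}.\tag{1}$$

This is GD on the hinge loss. For $S_h=\{h\}$ and equal weights on the two edges of each path, it is the Reparameterized Winnow update of Amid and Warmuth (2020).

A *target* is a vector $r\in\{0,\pm1\}^n$, and a *literal* is a target with one nonzero entry. A sequence is *consistent* with $r$ if $y\,r\cdot x\ge1/2$ in every trial. Our upper bounds use $\theta=0$, and our lower bounds hold for every $\theta$.

Call $z\in[-1,1]^n$ a *move* if
$$r\cdot z\ge1/2\qquad\text{and}\qquad w\cdot z\le0 .$$
Each move forces a mistake with update (1): present $(z,+1)$ if $\theta>0$, and $(-z,-1)$ otherwise. For a lower bound it therefore suffices to construct a sequence of moves.

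We use three symmetries freely. We may negate an input together with its weights, negate all weights of one node, or scale all weights by a positive number. A node whose inputs are zero has output zero and does not change.

## 3. An Upper Bound for Every Wiring

**Theorem 1 (Upper bound)** *Suppose that every input is read by some hidden node of fan-in at most $d$. Then there is an initialization for which Algorithm 1, with $\theta=0$ and $\eta=d^{-3/2}/32$, makes at most $64\,d^{3/2}\ln(9n)$ mistakes on every sequence consistent with a literal.*

**Proof** Choose at most $n$ nodes of fan-in at most $d$ that cover the inputs, and give them $a_h=1$. Set all other weights to zero, so that the remaining nodes stay zero. On a mistake $w\cdot z\le0$, so the total mass $E$ satisfies
$$E'=E+4\eta\,w\cdot z+\eta^2\sum_h\big((W_h\cdot z)^2+a_h^2\|z_{S_h}\|^2\big)\le(1+\eta^2d)E.\tag{2}$$

Fix a chosen node that reads the relevant input, and let $S$ be its set of inputs. Let $(a_t,W^t)$ be its weights after $t$ mistakes, and put $A_t=\eta\sum_{s<t}a_s$. We prove by induction that
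$$(1+A_t)/3\le a_t\le1+\sqrt{2d}\,A_t .$$
This holds for $t=0$, so assume it before time $t$. The earlier $a_s$ are positive. Hence every entry of $W^t$ is at most $A_t$ in magnitude, and $r\cdot W^t\ge A_t/2$. By (1),
$$a_t^2=1+\|W^t\|^2+\eta^2\sum_{s<t}\big((W^s\cdot z^s)^2-a_s^2\|z^s_S\|^2\big).$$
Since $(W^s\cdot z^s)^2\le d^2A_s^2\le3d^2a_sA_t$, we get $a_t^2\le1+dA_t^2+3\eta d^2A_t^2\le1+2dA_t^2$. In the other direction,
$$a_t^2\ge1+\frac{A_t^2}{4}-\eta dA_t\big(1+\sqrt{2d}A_t\big)\ge1-\frac{A_t}{32}+\frac{3A_t^2}{16}\ge\frac{(1+A_t)^2}{9}.$$
Finally, $a_t\ge a_{t-1}-\eta dA_{t-1}\ge(1-3\eta d)a_{t-1}>0$. This completes the induction.

It follows that $1+A_t$ grows by a factor of at least $1+\eta/3$ per mistake. After $M$ mistakes,
$$(1+\eta/3)^{2M}/9\le a_M^2\le n(1+\eta^2d)^M.$$
As $2\ln(1+\eta/3)-\eta^2d\ge\eta/2$, we obtain $M\le2\ln(9n)/\eta$. ■

## 4. A Lower Bound for Every Wiring

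**Theorem 2 (Lower bound)** *There is a constant $c>0$ with the following property. If every hidden node has fan-in at least $d$, then for every initialization and every $\eta\in(0,1]$, Algorithm 1 makes at least $cd$ mistakes on some sequence consistent with a literal.*

**Proof sketch** The adversary has a move as long as the relevant weight $w_i$ is small compared with the sum of the magnitudes of the other weights. Suppose that $\|a\|$ never drops by much and that the bottom layer starts at zero. Then $T$ updates raise $w_i$ to only $O(\eta T\|a\|^2)$. In contrast, one well chosen update puts $\Omega(\eta d\|a\|^2)$ on the irrelevant weights, because each $a_h$ is applied to at least $d$ inputs.

The proof must keep $\|a\|$ from dropping, rule out cancellations between nodes, and handle arbitrary initial weights. It is given in full in Appendix A. ■

As a function of $d$ alone, this bound is optimal. Take the fully connected network with $m=n=d$, and start with $W=I$, $a=0$ and $\theta=0$. Over any fixed number of mistakes, $w^t=\eta\sum_{s<t}z^s+O_{n,t}(\eta^3)$. For small enough $\eta$, each of the first $4n+9$ mistakes therefore has $z^t\cdot\sum_{s<t}z^s\le1$. The Perceptron argument then gives $M/2\le\sqrt{M(n+2)}$, so there are at most $4n+8$ mistakes.

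## 5. The Mistake Bound of Block Networks

The *block network* of fan-in $d$ has $m=n/d$ hidden nodes, which read disjoint sets of $d$ inputs. For $d=1$ it is the spindly network. The next theorem shows that Theorem 1 is tight for these networks.

**Theorem 3 (Block network bound)** *There are constants $c,C>0$ with the following property. Consider the block network of fan-in $d\le n^{1/6}$, with any initialization and any $\eta>0$. Then Algorithm 1 makes at least $c\,d^{3/2}\ln n$ mistakes on some sequence consistent with a literal. If $d\ge C$ and $\eta\ge Cd^{-3/2}$, it makes infinitely many.*

Here is the reason for the exponent. Gradient flow conserves $a_h^2-\|W_h\|^2$, and this is what keeps $a_h$ away from zero. In about $1/(\eta\sqrt d)$ steps the adversary can enlarge a node by a constant factor using irrelevant inputs. During that time the squared relevant weight grows by only about $a_h^2/d$, while the discrete steps remove about $\eta\sqrt d\,a_h^2$ from the conserved quantity. The second effect wins when $\eta\gg d^{-3/2}$.

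While a node is being enlarged its output is positive. Our first lemma uses other nodes to turn these trials into mistakes.

**Lemma 4** *Consider a block network with $\eta^2d\le48$. Prescribe the inputs of some blocks for $T$ trials, so that these blocks contain all relevant features and $r\cdot z\ge1/2$ throughout. Suppose that, when updated in every trial, these blocks have total output at most $0$ in the first trial and at most $L\eta E/100$ in the others, where $L$ is an integer. If $LT$ further nodes have mass at least $E$, then the prescribed inputs extend to $T$ moves.*

**Proof** Take a node $(a,W)$ of mass at least $E$. Choose a sign vector $\xi$ on its block with $|W\cdot\xi|=\|W\|_1$ and output $o=aW\cdot\xi\le0$.

If $o\le-\eta E/100$, feed the node $0$ and then $\xi$. Otherwise feed it $\xi$ and then $-\xi$. In this second case, its output on $\xi$ after the first update is
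$$(1+\eta^2d)\,o+\eta\big(\|W\|_1^2+a^2d\big)\ge-0.49\,\eta E+\eta E\ge\eta E/2 .$$
In both cases the first output is at most $0$ and the second is at most $-\eta E/100$.

For each $t\ge2$, use $L$ fresh nodes in this way in trials $t-1$ and $t$. Give them input zero at all other times. ■

Suppose that a node of mass at most $E$ is fed $e_i$ repeatedly, and that its first output is nonpositive. With $p$ its weight on input $i$, each update multiplies $a\pm p$ by $1\pm\eta$. Initially $(a+p)^2\le(a-p)^2\le2E$. So after $t$ updates its output satisfies
$$a_tp_t\le\tfrac E2\big((1+\eta)^{2t}-(1-\eta)^{2t}\big)\le2\eta t\,e^{2\eta t}E.\tag{3}$$

The second lemma switches a node off. It concerns the system
$$a'=a+\eta(p+V\cdot u),\qquad p'=p+\mu\eta a,\qquad V'=V+\eta a u,\tag{4}$$
with output $a(p+V\cdot u)$. Here $V$ and the control $u$ lie in a Euclidean plane, and $\|u\|\le\rho$. Write $v=\|V\|$ and $\varepsilon=\eta\rho$.

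Call a state *dead* if $a=0$ and $|p|\le\rho v$. In a dead state, a control with $V\cdot u=-p$ gives output zero and changes nothing.

**Lemma 5** *Start (4) with $a=a_0\ge0$ and $-v/\rho\le p\le0$. Assume one of the following:*

*(i) $\mu=1$, $\rho\ge2$ and $\varepsilon\ge4$;*

*(ii) $\mu=1$, $\varepsilon\le1/10$ and $\varepsilon\rho^2\ge100$;*

*(iii) $\mu=0$, $p=0$ and $\varepsilon\le1/10$.*

*Then a dead state can be reached by controls whose first output is zero. In case (i) this takes at most two steps, with nonpositive outputs. In cases (ii) and (iii) it takes $O(\varepsilon^{-1}\ln(1/\varepsilon))$ steps, with outputs at most $9a_0^2/\eta$.*

**Proof** If $a_0=0$ the state is already dead, so let $a_0>0$. First use a control with $\|u\|=\rho$ and $V\cdot u=-p$. The output is zero and $a$ is unchanged. Also $v'^2\ge v^2+\varepsilon^2a^2$ and $|p'|\le\max(|p|,\eta a)$. After this step we therefore have
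$$v\ge\varepsilon a,\qquad|p|\le v/\rho .$$

In case (i), $|p|+a/\eta\le\rho v$, so we can take $\|u\|=\rho$ and $V\cdot u=-p-a/\eta$. The output is $-a^2/\eta$, and $a'=0$. Moreover $v'^2\ge v^2-2\eta a|p|\ge v^2/2$ and $|p'|\le2v/\rho\le\rho v'$. The new state is dead.

We treat the other two cases together. In case (iii) all bounds on $p$ are trivial.

*Growing phase.* While $a^2>(1-\varepsilon/8)v^2$, use $\|u\|=\rho$ and $V\cdot u=\rho v/2$. Then
$$a'=a+\varepsilon v/2+\eta p,\qquad v'^2=v^2+\varepsilon av+\varepsilon^2a^2 .$$
Since $v'\ge v+\varepsilon a/2$, the bound $|p|\le2v/\rho$ is preserved. It implies $\eta|p|\le\varepsilon^2v/50$, so $a$ does not decrease. Using $v\le1.01a$, we get
$$a'^2-a^2\le\varepsilon av+0.3\,\varepsilon^2a^2,\qquad v'^2-v^2\le1.2\,\varepsilon a^2 .$$
Hence $Y=a^2-(1-\varepsilon/4)v^2$ changes by at most $(0.3-1+0.3)\varepsilon^2a^2\le0$, and so $Y\le a_0^2$ throughout.

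Before each step of this phase we also have $Y>\varepsilon v^2/8$. Thus $v^2\le8a_0^2/\varepsilon$ and $a^2\le9a_0^2/\varepsilon$, and the output is at most $\rho av\le9a_0^2/\eta$. The value $v$ starts at $\varepsilon a_0$ or more and grows by a factor of at least $1+0.49\varepsilon$ per step. So the phase ends within $O(\varepsilon^{-1}\ln(1/\varepsilon))$ steps.

*Shrinking phase.* Let $v_*$ be the value of $v$ at this point. We have $a>0$, $|p|\le2v_*/\rho$, and a gap $g=v-a\ge\varepsilon v_*/16$. Use $u=-\rho V/v$ as long as this keeps $a$ positive. Then
$$v'=v-\varepsilon a,\qquad g'=(1+\varepsilon)g-\eta p .$$
In case (ii) the sum $p+v/\rho$ is conserved, so $|p|\le3v_*/\rho$. Inductively,
$$\eta|p|\le0.03\,\varepsilon^2v_*\le\varepsilon g/2,\qquad g'\ge(1+\varepsilon/2)g,\qquad|p|\le\rho g .$$
The outputs $a(p-\rho v)$ are therefore nonpositive. As $g\le v_*$, after $O(\varepsilon^{-1}\ln(1/\varepsilon))$ steps the next such step would give $a'\le0$.

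The opposite control would give $a'\ge a>0$. So some multiple of $u$, by a factor in $[-1,1]$, gives $a'=0$, and we use that control. Its output is $-a^2/\eta$, and $v'\ge v-\varepsilon a\ge g$. In case (ii), $|p'|\le4v_*/\rho\le\rho g$. The new state is dead. ■

**Proof of Theorem 3** Every deterministic learner can be forced to make $\lfloor\log_2n\rfloor$ mistakes on literals, by repeatedly halving the set of candidates. We may therefore assume that $d\ge9$ and that $n$ is large.

Take a node of least mass $E$. Let $i$ be its input with the smallest weight in magnitude, and call that weight $p$. By symmetry assume $a\ge0$ and $p\le0$. The target is $e_i$.

Choose two disjoint sets of $\ell=\lfloor(d-1)/2\rfloor$ other inputs in this block. Let $\xi_1,\xi_2$ be the sign vectors of the initial weights on these sets, and let $P$ be their span. Every $u\in P$ with $\|u\|\le\sqrt\ell$ has entries in $[-1,1]$. The projection $V$ of the node's weight vector onto $P$ has norm $v\ge\sqrt\ell\,|p|$. So for any $\rho\le\sqrt\ell$, the inputs $e_i+u$ realize system (4) with $\mu=1$, and the starting condition of Lemma 5 holds.

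*Case 1: $\eta\sqrt\ell\ge4$.* Apply Lemma 5(i) with $\rho=\sqrt\ell$, and set all other blocks to zero. This gives infinitely many moves.

In the remaining cases $\eta^2d\le16d/\ell\le48$, so Lemma 4 is available. Put $\rho=\sqrt\ell/40$, so that $\varepsilon<1/10$.

*Case 2: $\eta\rho^3\ge100$.* Lemma 5(ii) reaches a dead state in $T=O(d\ln d)$ steps. Its outputs satisfy the hypothesis of Lemma 4 with $L=\lceil900/\eta^2\rceil=O(d^3)$. We have $LT=O(n^{2/3}\ln n)$, while $m\ge n^{5/6}$, so enough nodes are available. From the dead state there are infinitely many moves.

*Case 3: $\eta\rho^3<100$.* Here $\eta=O(d^{-3/2})$. Feed the node $e_i$ for $T=\lceil c\,d^{3/2}\ln n\rceil$ trials, with $c$ so small that $e^{2\eta T}=O(n^{1/4})$. By (3), Lemma 4 applies with $L=O(Tn^{1/4})$. Then $LT=O(n^{3/4}\ln^2n)$, which is again less than $m$. This gives $T$ moves. ■

## 6. Two Relevant Features

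With one relevant feature, its coordinate of $z$ always has the same sign, and Theorem 1 depends on this. With two relevant features the property is lost. One extra edge per hidden node is then enough to destroy the logarithmic bound.

**Theorem 6 (Two relevant features)** *Consider targets with two nonzero entries.*

*(a) On the spindly network, with $a_h=1$, $W=0$, $\theta=0$ and $\eta=1/12$, Algorithm 1 makes at most $48\ln(2n)$ mistakes on every consistent sequence.*

*(b) There is a constant $c>0$ such that on every block network with fan-in $d\ge2$ and $m\ge2$ nodes, for every initialization and every $\eta\in(0,1]$, it makes at least $c\,m^c$ mistakes on some consistent sequence.*

**Proof** Part (a) is the usual Winnow argument, included for comparison. For a relevant $j$, each mistake multiplies $s_j=a_j+r_jW_{jj}$ by $1+\eta r_jz_j$. So the logarithm of the product of the two $s_j$ grows by at least $\eta/2-2\eta^2$ per mistake. The product is at most twice the total mass, which by (2) is at most $ne^{\eta^2M}$. Hence $M(\eta/2-3\eta^2)\le\ln(2n)$.

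For (b), set all but two inputs of each block to zero, which reduces the problem to $d=2$. We may assume that $m$ is large. Let $h,h'$ be the two nodes of least mass, and let $E$ be the larger of their masses. Choose an input $j$ of $h'$, signed so that the output of $h'$ on $e_j$ is nonpositive. The target will be $e_i+e_j$, where $i$ is an input of $h$ to be named later.

Feed $e_j$ to $h'$. Meanwhile drive $h$ by Lemma 5(iii), with $V=W_h$ and $\rho=1/10$. These inputs have margin at least $9/10$ for either choice of $i$. After $T=O(\eta^{-1}\ln(10/\eta))$ trials, $a_h=0$.

Now let $i$ be the input of $h$ with the smaller weight in magnitude. From here on use $z_i=1$, choose the other input of $h$ so that $W_h\cdot z=0$, and set all remaining inputs to zero. This is a move that changes nothing, so it can be repeated forever.

By (3) and Lemma 5, the first $T$ trials satisfy the hypothesis of Lemma 4 with
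$$L=\lceil900/\eta^2+200\,Te^{2\eta T}\rceil .$$
Thus $LT\le(10/\eta)^{C}$ for a constant $C$. If $(10/\eta)^C\le m-2$, we obtain infinitely many mistakes.

Otherwise $1/\eta\ge(m-2)^{1/C}/10$. In that case give $h$ input zero, and feed $e_j$ to $h'$ for $T=\lfloor\min(1/\eta,\sqrt m/100)\rfloor$ trials. By (3), Lemma 4 applies with $L=1500\,T$, and $LT\le m-2$. This gives $T=m^{\Omega(1)}$ moves. ■

## 7. Open Problems

Theorem 3 settles block networks with $d\le n^{1/6}$. For other wirings of fan-in $d$, the optimal bound lies between $\Omega(d)$ and $O(d^{3/2}\log n)$, and we do not know whether overlapping sets can achieve $O(d\log n)$. Wirings that mix small and large fan-ins, such as $S_h=\{1,\dots,h\}$, are not resolved by our lower bounds. We have not optimized the exponent in Theorem 6(b), and the true bound may be linear in $n$. Finally, our adversaries use signed inputs and a constant learning rate. It remains to determine the price of fan-in for inputs in $[0,1]^n$, for independent random examples, and for adaptive learning rates.

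## Appendix A. Proof of Theorem 2

If $d$ is bounded by a constant, the single move $\pm e_1$ suffices. Otherwise the theorem follows from Lemmas 8 and 9, which cover large and small learning rates. Throughout, all fan-ins are at least $d$, and so $n\ge d$.

We begin with a compactness version of a standard Remez-type fact about polynomials.

**Lemma 7** *There is a constant $c_0\in(0,1]$ with the following property. Let $Z\subset\mathbb R^n$ be compact, convex and symmetric, and let $z_0\in Z$. Let $f_1,f_2,f_3$ be polynomial maps of degree at most two into finite-dimensional normed spaces. Then some $z\in z_0+Z/4$ satisfies $\|f_k(z)\|\ge c_0\max_Z\|f_k\|$ for $k=1,2,3$.*

**Proof** Let $z_k\in Z$ maximize $\|f_k\|$, and let $\phi_k$ be a linear functional of norm one with $\phi_k(f_k(z_k))=\|f_k(z_k)\|$. For $s\in\mathbb R^3$ put
$$z(s)=z_0+\sum_ks_k(z_k-z_0),\qquad g_k(s)=\phi_k(f_k(z(s))).$$
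If $s\in Q=[0,1/24]^3$, then $z(s)\in z_0+Z/4$.

The product of three nonzero polynomials cannot vanish on all of $Q$. So $\max_{s\in Q}\min_k|g_k(s)|$ is positive and continuous on the compact set of triples of quadratics with unit coefficient norm. It is therefore bounded below by a positive constant. To finish, normalize each nonzero $g_k$, and note that its coefficient norm is $\Omega(g_k(e_k))=\Omega(\max_Z\|f_k\|)$. A zero $g_k$ imposes no condition. ■

**Lemma 8 (Large rates)** *There are constants $\Lambda\ge1$ and $\delta>0$ such that, for all large enough $d$ and all $\Lambda/\sqrt{nd}\le\eta\le1$, some literal admits $T=\lfloor\delta d\rfloor$ consecutive moves.*

**Proof** At most four inputs initially have $|w_j|>\|w\|_1/5$. Among the others, let $i$ have the shortest column $W_{\cdot i}$. The target is $e_i$. Put $U=[n]\setminus\{i\}$ and
$$\alpha=\|a\|,\qquad\beta=\|W_{\cdot i}\|,\qquad N=\|w_U\|_1,\qquad G=\max_{\xi\in[-1,1]^U}\|W\xi\| .$$
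Averaging over random signs shows that $G^2\ge\sum_{j\in U}\|W_{\cdot j}\|^2$.

With $\alpha_{-1}=0$, we maintain the following for $t\le T$:
$$|w_i^t|\le N_t/4,\qquad\alpha_t^2\ge(1-1/T)\,\alpha_{t-1}^2,\qquad G_t\ge c_0\eta(d-2)\,\alpha_{t-1}.\tag{5}$$
All three hold at $t=0$. Assume that they hold up to time $t<T$. The constants hidden below do not depend on $\Lambda$ or $\delta$.

*The relevant column is short.* Since $T\ge2$, (5) gives $\alpha_s\le2\alpha_{s'}$ whenever $s\le s'\le t$. Each column of $W$ has therefore moved by at most $2\eta T\alpha_{t-1}$. At least $n-5$ columns in $U$ started with norm at least $\beta_0$. Hence
$$\beta_t\le G_t/\sqrt{n-5}+4\eta T\alpha_{t-1}.$$
Dropping the index $t$ and using (5) again, we obtain
$$\beta\lesssim G/\sqrt n+\eta T\alpha\qquad\text{and}\qquad\beta\lesssim(n^{-1/2}+\delta)\,G.\tag{6}$$

*A set of moves.* Define
$$b=\begin{cases}N&\text{if }c_0\eta G\ge\alpha,\\ \min\big(N,\ \alpha^2/(2\eta T)\big)&\text{otherwise,}\end{cases}\qquad Z=\{z\in[-1,1]^n:|w\cdot z|\le b\}.$$
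Let $\sigma$ be the sign vector of $w$ on $U$, with $\sigma_i=0$, and put
$$z_0=\frac34e_i-\frac{\frac34w_i+\frac12b}{N}\,\sigma .$$
If $N=0$, then $w=0$; in that case take $z_0=\frac34e_i$ and read $b/N$ as $1$.

We have $\|z_0\|_\infty\le3/4$ and $w\cdot z_0=-b/2$. So $z_0\in Z$, and every $z\in z_0+Z/4$ is a move with $w\cdot z\ge-b$.

*Choosing the move.* Apply Lemma 7 to three functions of $z$:

- the vector $a'$, with the Euclidean norm;
- the columns of $W'$ in $U$, with the $\ell_\infty\to\ell_2$ operator norm;
- the vector $w'_U$, with the $\ell_1$ norm.

Their norms are $\alpha'$, $G'$ and $N'$. We bound their maxima over $Z$ from below. Since $Z$ is symmetric, each maximum is at least the norm of the odd part of the function at any point of $Z$.

The odd part of $w'$ is $\eta Kz$, where
$$K=W^\top W+\operatorname{diag}(\lambda),\qquad\lambda_j=\sum_{h:\,j\in S_h}a_h^2 .$$
For $\xi\in[-1,1]^U$ we have $\|(K\xi)_U\|_1\ge\xi^\top K\xi$.

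Let $\xi^1$ be an extreme point of $\{\xi\in[-1,1]^U:w\cdot\xi=0\}$. All but at most one of its entries on $U$ are $\pm1$, so $\|\xi^1_{S_h}\|^2\ge d-2$ for every $h$. This gives $\max_ZN'\ge\eta(d-2)\alpha^2$. Applying the odd part of $W'$ at $\xi^1$ to the vector $\xi^1$ gives $\max_ZG'\ge\eta(d-2)\alpha$.

Let $\xi^2$ attain the maximum defining $G$. Then $(b/N)\xi^2\in Z$, which gives $\max_ZN'\ge\eta(b/N)G^2$ and $\max_Z\alpha'\ge\eta(b/N)G$. Finally, $z=0$ gives $\max_ZN'\ge N$.

The move supplied by Lemma 7 thus satisfies the third condition in (5), as well as
$$N'\gtrsim N+\eta d\alpha^2+\eta(b/N)G^2,\qquad\alpha'\ge c_0\eta(b/N)G.\tag{7}$$
To verify the other two conditions we use
$$|w_i'|\le\alpha'\beta'\le(\alpha+\eta G+\eta\beta)(\beta+\eta\alpha).\tag{8}$$

*Case 1: $c_0\eta G\ge\alpha$.* Here $b=N$, so $\alpha'\ge\alpha$ by (7). By (6), (8) and $\eta\le1$,
$$|w_i'|\lesssim\eta G\big((n^{-1/2}+\delta)G+\alpha\big)\lesssim(\delta+d^{-1/2})\,\eta\,(G^2+d\alpha^2)\lesssim(\delta+d^{-1/2})N' .$$

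*Case 2: $c_0\eta G<\alpha$.* Now
$$\alpha'^2=\alpha^2+2\eta\,w\cdot z+\eta^2\|Wz\|^2\ge\alpha^2-2\eta b\ge(1-1/T)\alpha^2 .$$
By (6) and (8), $|w_i'|\lesssim\alpha G/\sqrt n+\eta T\alpha^2$. The second term is $O(\delta N')$ by (7). For the first term, apply the AM–GM inequality to (7).

- If $b=N$, then $N'\gtrsim\eta\sqrt d\,\alpha G\ge\Lambda\alpha G/\sqrt n$.
- If $b<N$, then $N'\gtrsim G\sqrt{\eta b}\ge\alpha G/\sqrt{2\delta n}$.

Hence $|w_i'|\lesssim(\Lambda^{-1}+\sqrt\delta)N'$.

In both cases $|w_i'|\le N'/4$ once $\Lambda$ and $d$ are large and $\delta$ is small. This proves (5) at time $t+1$. ■

**Lemma 9 (Small rates)** *For every $\Lambda\ge1$ there is a $\delta>0$ such that, for $d\ge2$ and $\eta\le\Lambda/\sqrt{nd}$, some literal admits $T=\lfloor\delta d\rfloor$ consecutive moves.*

**Proof** Assume $T\ge1$. Put $\gamma=\Lambda\sqrt\delta$, which we will take to be a small absolute constant. Then
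$$\eta\sqrt{nT}\le\gamma,\qquad T\le\gamma^2d\le\gamma^2n .$$
Let $p=W_{\cdot i}$ be an initially shortest column, signed so that $w_i^0\le0$. The target is $e_i$. By averaging, there is a sign vector $\xi$ on $[n]\setminus\{i\}$ with $\|W^0\xi\|^2\ge(n-1)\|p^0\|^2$. All our moves have the form $z=e_i+\nu\xi$ with $|\nu|\le1$.

Define
$$H=\operatorname{diag}\big(\sqrt{|S_h\setminus\{i\}|}\big),\qquad q=(a,\ H^{-1}W\xi),\qquad B=\begin{pmatrix}0&H\\H&0\end{pmatrix}.$$
Then $\|B\|\le\sqrt n$, and (1) gives
$$q'=(I+\eta\nu B)q+\eta(p,0),\qquad\|p'-p\|\le\eta\|a\| .$$
Also $w\cdot z=w_i+\nu F$, where $F=\frac12q^\top Bq$.

If $Bq^0=0$, then $a=0$ and $p=0$, and $e_i$ is a move forever. Otherwise scale the weights so that $\|Bq^0\|=1$. Then $\|a^0\|\le2/\sqrt d$ and $\|p^0\|\le2/\sqrt n$.

Let $R_t=\sum_{s<t}\nu_s$. We claim that if $t\le T$ and $|R_s|\le6\sqrt T$ for all $s\le t$, then
$$q^t=q^0+\eta R_tBq^0+O(\gamma\eta\sqrt T),\qquad\|p^t\|\le3/\sqrt n,\qquad\|a^t\|\le3/\sqrt d.\tag{9}$$
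For an eigenvalue $\lambda$ of $B$, taking logarithms shows that
$$\prod_{s\le l<t}(1+\eta\nu_l\lambda)=1+\eta\lambda(R_t-R_s)+O(\eta^2\lambda^2T).$$
The corresponding matrix products therefore have norm at most $2$. The full product maps $q^0$ to $q^0+\eta R_tBq^0$, up to an error of $O(\eta^2T\sqrt n)=O(\gamma\eta\sqrt T)$.

If (9) holds before time $t$, the terms $\eta(p,0)$ contribute at most $6\eta T/\sqrt n=O(\gamma\eta\sqrt T)$. This proves the first part of (9) at time $t$. The other two parts follow from
$$\|q^t-q^0\|=O(\eta\sqrt T)=O(\gamma/\sqrt n),\qquad\|p^t-p^0\|\le3\eta T/\sqrt d=O(\gamma/\sqrt n).$$

Put $f_t=F_t/\eta$. The same estimates give
$$w_i^t=w_i^0+(a^t-a^0)\cdot p^0+a^t\cdot(p^t-p^0)\le O(\gamma\eta),$$
$$f_t=f_0+R_t+O(\gamma\sqrt T),\qquad\frac{\partial f_{t+1}}{\partial\nu_t}=Bq^{t+1}\cdot Bq^t=1+O(\gamma).$$
The last estimate holds for all $\nu_t\in[-1,1]$, provided that $t<T$ and $|R_s|\le5\sqrt T$ for all $s\le t$. Fix $\gamma$ so small that
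$$w_i^t\le\eta/16,\qquad|f_t-f_0-R_t|\le\sqrt T,\qquad\partial f_{t+1}/\partial\nu_t\ge1/2 .$$

*Case 1: $|f_0|\ge3\sqrt T$.* Use $\nu_t=-\operatorname{sign}(f_0)/\sqrt T$ throughout. Then $|R_t|\le\sqrt T$, so $f_t$ keeps its sign and $|f_t|\ge\sqrt T$. Hence $w\cdot z\le\eta/16-\eta<0$ in every trial.

*Case 2: $|f_0|<3\sqrt T$.* Take $\nu_t$ to be either $-\operatorname{sign}(f_t)$ or $-\operatorname{sign}(f_t)/2$. The two resulting values of $f_{t+1}$ differ by at least $1/4$, so we can choose $\nu_t$ with $|f_{t+1}|\ge1/8$.

The first input is a move because $w_i^0\le0$ and $\nu_0F_0\le0$. Every later input is a move because $\nu_tF_t\le-\eta/16$. If $|R_t|>4\sqrt T$, then $f_t$ has the sign of $R_t$, and the next step moves $R_t$ toward zero. Thus $|R_t|\le4\sqrt T+1\le5\sqrt T$ throughout, as the estimates require. ■
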